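# Recycling draws in the Sobol pick freeze method: exponential gains and an undecidable comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol indices rank the uncertain inputs of a computer model, and the pick freeze method estimates them from pairs of runs. Its limit variance is known when the pairs are independent. We ask how far this variance can be lowered, with the same estimator and the same number of runs, by reusing input draws from one pair to another. The output is assumed to have a finite fourth moment. With $p$ non-frozen inputs, the variance cannot be divided by more than $9p^42^p$. For multilinear models whose index is zero, the largest possible gain is $(4/3)^p$, up to a factor $O(p)$. Finally, for every large enough fixed $p$, no algorithm decides whether a given way of reusing draws lowers the variance for at least one model.

## 1 Introduction

When the inputs of a numerical model are uncertain, one wants to know which of them drive the variability of the output. For independent inputs, the usual answer is the Sobol index [14], the share of the output variance explained by one input. It is rarely available in closed form. The pick freeze method estimates it by the correlation between two runs that have the input of interest in common, the other inputs being drawn twice.

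In [4], Gamboa, Janon, Klein, Lagnoux and Prieur base significance tests and confidence intervals on a central limit theorem for this method. Their pairs of runs are independent. For a single index, their estimator $T_N$ is then efficient in the model of exchangeable pairs [7, 8]. It remains possible to make the pairs dependent. The input spaces of [4] carry no geometry, so the natural way to do so is to use the same draw in several pairs.

Draws are commonly reused to estimate several indices at once [10, 13, 16]. Variances of particular designs are compared in [11], and nested designs are studied in [17]. For incomplete U-statistics with a symmetric kernel, reuse can only increase the variance at a given number of terms [2]. We know of no result on the best gain over all patterns of reuse in the pick freeze method. We study it in two directions.

The first is the size of the gain. It is at most $9p^42^p$, where $p$ is the number of non-frozen inputs. For multilinear models under the null hypothesis $S=0$ tested in [4], its exact exponential rate is $4/3$. The pattern that achieves this rate is very large and is tuned to the model. Some tuning is unavoidable, since every reuse is harmful for some model. For general models we only locate the rate between $4/3$ and $2$.

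The second is the recognition of useful patterns. For large fixed $p$, we prove that it is undecidable whether a given pattern ever improves on [4]. The closest results concern inequalities for graph densities [6] and for traces of matrices [1]. From them we borrow the idea of coding an integer by its reciprocal, and we lower degrees with auxiliary unknowns, as in Skolem's classical reduction (see [9]). The inequalities of [1, 6] may have any degree and any signs. Here we only have four evaluations of one function at a time, and all coefficients must be nonnegative.

Section 2 describes the sampling schemes. Section 3 bounds the gain and gives the examples. Section 4 proves undecidability.

## 2 Pick freeze method with recycled draws

### 2.1 Black box model and Sobol index

Let $Y=f(X_0,X_1,\dots,X_p)$, with independent inputs. We take them uniform on $[0,1]$, which covers all standard Borel input spaces. A *model* is a function $f\in L^4$ with $\operatorname{Var}Y>0$. The input $X_0$ is frozen and the $p\ge1$ others are picked. The index is
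$$S=\operatorname{Var}\mathbb E(Y\mid X_0)/\operatorname{Var}Y .$$

A model is *multilinear* if
$$f=\sum_{A\subset\{1,\dots,p\}}c_A(x_0)\prod_{i\in A}e_i(x_i),$$
where the $e_i\in L^4$ are centered with unit variance. This class contains all models whose picked inputs take two values, and Examples 1 and 2 of [4].

### 2.2 Monte Carlo estimation of $S$

A pick freeze pair has $2p+1$ *slots* $\omega=(x_0,x,x')$, and its outputs are $Y=f(x_0,x)$ and $Y'=f(x_0,x')$. Let $U_{i,n}$, for $0\le i\le p$ and $n\ge1$, be independent uniform *draws*.

A *scheme* $D$ of size $m$ is a list of pairs $\omega_1,\dots,\omega_m$ in which each slot of input $i$ is assigned one of the draws $U_{i,n}$. We require that no draw appear twice in a pair, and that the $2m$ evaluation points be distinct. Each pair thus has the usual law.

We repeat the scheme independently to obtain $N$ pairs, with $N$ a multiple of $m$, at a cost of $2N$ runs. The estimator is that of [4]:
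$$T_N=\frac{\frac1N\sum Y_lY_l'-\left(\frac1{2N}\sum(Y_l+Y_l')\right)^2}{\frac1{2N}\sum(Y_l^2+Y_l'^2)-\left(\frac1{2N}\sum(Y_l+Y_l')\right)^2}.$$

**Notation.** Since $T_N$ is invariant under affine changes of the output, we assume $\mathbb EY=0$ and $\operatorname{Var}Y=1$ unless stated otherwise. We write $\|\cdot\|$ for $L^2$ norms and set
$$\psi(\omega)=YY'-\tfrac S2(Y^2+Y'^2).$$

**Lemma 2.1.** *For a fixed scheme, $\sqrt N(T_N-S)$ converges in law to $\mathcal N(0,\sigma_D^2)$, where*
$$\sigma_D^2=\frac1m\,\mathbb E\Big(\sum_{l=1}^m\psi(\omega_l)\Big)^2 .$$

*Proof.* Apply the central limit theorem to the averages of $(YY',\,Y+Y',\,Y^2+Y'^2)$ over each repetition, and then the delta method. ∎

For $m=1$ we recover the variance $\sigma^2=\|\psi\|^2$ of [4, Theorem 3.1].

## 3 Size of the gain

### 3.1 Main results

**Theorem 3.1.**

1. *For every model and every scheme, $\sigma_D^2\ge \sigma^2/(9p^42^p)$.*
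2. *For every multilinear model with $S=0$ and every scheme, $\sigma_D^2\ge(3/4)^p\sigma^2$.*
3. *For $p\ge2$ and any choice of the $e_i$, there are a multilinear model with $S=0$ and $\sigma^2=1$, and a scheme, such that*
$$\sigma_D^2\le82(p+1)(3/4)^p .$$

### 3.2 Some particular cases

**1. Every reuse is harmful for some model.** Suppose that two pairs share a draw of input $i\ge1$ or of input $0$. Take $f$ proportional to $x_0+x_i-1$, written $f=a(x_0)+b(x_i)$ with $a,b$ centered. Then $\psi$ is symmetric in $x_i,x_i'$. The covariance of two of its evaluations is therefore the variance of its conditional expectation given the shared draws. Both $\mathbb E(\psi\mid x_0)=a^2/2-1/4$ and $\mathbb E(\psi\mid x_i)=1/8-b^2/4$ are nonzero, so $\sigma_D^2>\sigma^2$.

**2. A gain with eight pairs.** Let $a,b,c,d$ be four standardized picked inputs, and take the polynomial of [3],
$$f=\tfrac12(ac+bc+bd-ad).$$
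Then $S=0$ and $\sigma^2=1$. With four draws of each input, numbered $0$ to $3$, set
$$Y=f(a_i,b_{i'},c_j,d_{j'}),\qquad Y'=f(a_{i'},b_i,c_{j'},d_j).$$
Use the four pairs with $(i,i'),(j,j')\in\{(0,1),(2,3)\}$, and the four pairs with $(i,i')\in\{(2,1),(0,3)\}$ and $(j,j')\in\{(1,2),(3,0)\}$.

Each $YY'$ has sixteen orthonormal monomials, with coefficients $\pm1/4$. The four that involve all the inputs add up to
$$\tfrac14(a_ib_i-a_{i'}b_{i'})(c_jd_j-c_{j'}d_{j'}),$$
and these expressions sum to zero over the eight pairs. Any other monomial displays both $i,i'$ and at least one of $j,j'$, or the reverse, so it occurs in one pair only. Hence $\sigma_D^2=12/16=3/4$.

### 3.3 Proof of the lower bounds

For $J\subset\{1,\dots,p\}$, let $\tau_J$ exchange $x_i$ and $x_i'$ for all $i\in J$. The operator $\Pi=2^{-p}\sum_J\tau_J$ is an orthogonal projection. The *type* of a set of slots, or of draws, records how many elements it has for each input.

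**Lemma 3.2.** *For every model and every scheme, $\sigma_D\ge\|\Pi\psi\|$.*

*Proof.* Let $\psi=\sum_\mu\psi_\mu$ be the Hoeffding decomposition over sets $\mu$ of slots. Fix a type $t$, and let $n_t$ be the number of sets $\mu$ of this type. Regard the corresponding $\psi_\mu$ as functions on one product space. Denote by a superscript $s$ the symmetrization in the two variables of each input that occurs twice, and put $v_t=\sum_{\mu\text{ of type }t}\psi_\mu^s$.

Every component of $\Pi\psi$ of type $t$ equals $v_t/n_t$. Thus
$$\|\Pi\psi\|^2=\sum_t\|v_t\|^2/n_t .$$

Now let $\sum_l\psi(\omega_l)=\sum_\Delta Z_\Delta$ be the Hoeffding decomposition over sets $\Delta$ of draws. At most $mn_t$ sets of type $t$ occur, and their $Z_\Delta^s$ add up to $mv_t$. By the Cauchy–Schwarz inequality,
$$\sum_{\Delta\text{ of type }t}\|Z_\Delta\|^2\ge\sum_{\Delta\text{ of type }t}\|Z^s_\Delta\|^2\ge \frac{m\|v_t\|^2}{n_t}.$$
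Sum over $t$ and divide by $m$. ∎

For $h\in L^4$, put $h\otimes h=h(x_0,x)h(x_0,x')$. At fixed $x_0$, let $h^{[J]}$ be the integral operator with kernel $h$ between the variables $x_J$ and $x_{J^c}$. Writing out $\langle h\otimes h,\tau_J(h\otimes h)\rangle$ gives
$$\|\Pi(h\otimes h)\|^2=2^{-p}\sum_J\mathbb E_{x_0}\|h^{[J]}\|_{S_4}^4, \tag{1}$$
where $\|\cdot\|_{S_4}$ is the Schatten norm. This identity is familiar from the testing of product states [5].

**Proof of part 2.** Here $\psi=f\otimes f$, and $f^{[J]}$ has rank at most $2^{|J|}$. So $\|f^{[J]}\|_{S_4}^4\ge2^{-|J|}\|f(x_0,\cdot)\|^4$. By Lemma 3.2 and (1),
$$\sigma_D^2\ge2^{-p}\sum_J2^{-|J|}\sigma^2=(3/4)^p\sigma^2. \qquad∎$$

**Proof of part 1.** Let $\xi=f-\mathbb E(f\mid x_0)$. Then $\psi=\xi\otimes\xi+\kappa$, where $\kappa$ has the form $k(x_0,x)+k(x_0,x')$.

For $\phi=\xi\otimes\xi$ and for $\phi=\kappa$, every $\langle\phi,\tau_J\phi\rangle$ is nonnegative. For $\kappa$, this is because it is a sum of squared norms of conditional expectations of $k$. Keeping only $J=\emptyset$ gives $\|\phi\|\le2^{p/2}\|\Pi\phi\|$ in both cases.

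Write $\xi=\sum_{i=1}^p d_i$, with $d_i=\mathbb E(f\mid x_0,\dots,x_i)-\mathbb E(f\mid x_0,\dots,x_{i-1})$. Taking this martingale difference both in $x$ and in $x'$ is an orthogonal projection. It commutes with $\Pi$ and maps $\psi$ to $d_i\otimes d_i$. Hence $\|\Pi(d_i\otimes d_i)\|\le\|\Pi\psi\|$.

By (1), $h\mapsto\|\Pi(h\otimes h)\|^{1/2}$ is a norm. Therefore $\|\Pi(\xi\otimes\xi)\|\le p^2\|\Pi\psi\|$, and $\|\Pi\kappa\|\le(1+p^2)\|\Pi\psi\|$. Altogether,
$$\sigma\le2^{p/2}(1+2p^2)\|\Pi\psi\|\le3p^22^{p/2}\sigma_D. \qquad∎$$

### 3.4 Construction of the example

Let $d=\lfloor p/2\rfloor$, and consider the unnormalized model
$$f=\sum_{|A|=d}c_A\prod_{i\in A}e_i(x_i),\qquad V=\sum_A c_A^2>0,$$
with constant coefficients. It has $S=0$, $\psi=YY'/V$ and $\sigma^2=1$.

The monomials of $YY'$ are indexed by the set $\mathcal M$ of couples $\mu=(A,B)$ with $|A|=|B|=d$. We view $\mu$ as a set of $2d$ slots. Its coefficient is $c_\mu=c_Ac_B$, and its type is given by $(A\cap B,A\triangle B)$.

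**Lemma 3.3.** *Partition $\mathcal M$ into groups $\gamma$, each contained in one type, and put $s_\gamma=\sum_{\mu\in\gamma}c_\mu$. For every $\eta>0$, some scheme satisfies*
$$V^2\sigma_D^2\le\sum_\gamma s_\gamma^2+\eta .$$

We use the following theorem [12]. Consider a sequence of $R$-uniform hypergraphs, with $R$ fixed. Suppose that all degrees are $(1+o(1))\rho_n$, where $\rho_n\to\infty$, and that any two vertices lie in $o(\rho_n)$ common edges. Then some family of disjoint edges covers a proportion $1-o(1)$ of the vertices.

*Proof.* Let $R=|\mathcal M|$, and use $n$ draws of each picked input, with $n\to\infty$. A *candidate* $\omega$ is a filling of the $2p$ picked slots by distinct draws. Write $\omega(\mu)$ for the set of draws in the slots $\mu$.

Let $\Delta$ be a set of draws whose type occurs in $\mathcal M$. A *colour* for $\Delta$ consists of a group of its type and an ordering of the two draws of each doubled input. Colour these sets independently, giving each colour probability $\theta=1/(R2^p)$ and leaving the set uncoloured otherwise. A candidate is *good* if every $\omega(\mu)$ is coloured by the group of $\mu$ and by the ordering that $\omega$ induces.

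Form a hypergraph whose vertices are the couples $(\Delta,\mu)$ such that $\Delta$ is coloured by the group of $\mu$. Each good candidate gives an edge $\{(\omega(\mu),\mu):\mu\in\mathcal M\}$.

A vertex $(\Delta,\mu)$ fixes the content of $2d$ slots. Given the colour of $\Delta$, its expected degree is $(1+o(1))\rho_n$, with $\rho_n=\theta^{R-1}n^{2p-2d}$. Any other set $\Delta'$ also has $2d$ elements, so it has $j\ge1$ draws outside $\Delta$. There are $O(n^j)$ such sets, and recolouring one changes the degree by $O(\rho_nn^{-j})$. The squares of these changes sum to $O(\rho_n^2/n)$.

By the bounded differences inequality, a deviation of $\rho_nn^{-1/4}$ has probability at most $2e^{-c\sqrt n}$, for some $c>0$. A union bound gives a nonempty hypergraph in which all degrees are $(1+o(1))\rho_n$. Two vertices of a common edge fix at least $2d+1$ slots, so they lie in $O(\rho_n/n)$ common edges.

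We obtain $m$ disjoint edges that miss only $o(m)$ vertices. Their candidates, each with its own draw of $X_0$, form a scheme.

Expand $\sum_lY_lY_l'$ in the orthonormal monomials indexed by the sets $\Delta$. If $\Delta$ has group $\gamma$ and all its vertices are covered, its coefficient is $s_\gamma$. There are at most $m$ such sets for each $\gamma$. The other coloured sets number $o(m)$ and have bounded coefficients. Thus $V^2\sigma_D^2\le\sum_\gamma s_\gamma^2+o(1)$. ∎

**Proof of part 3.** Choose the $c_A$ independently. Each is a random sign with probability $1/2$, and is uniform on $[-1,1]$ otherwise. A product of two of them has a symmetric law on $[-1,1]$ that dominates a quarter of Lebesgue measure. Its quantile function is therefore $4$-Lipschitz. Uniform order statistics from a sample of size $k$ have variance at most $1/(4k)$, so those of this law have variance at most $4/k$.

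Fix a type with $A\triangle B\ne\emptyset$, and consider its couples for which $\min(A\triangle B)\in A$. Their coefficients $c_\mu$ are independent and have the above law. Split them into two lists of equal length $k$, leaving at most one alone. Group the $i$-th smallest of the first list with the $i$-th largest of the second.

By symmetry, each such $s_\gamma$ is the difference of two independent copies of an order statistic, so $\mathbb Es_\gamma^2\le8/k$. These groups and the possible singleton contribute at most $9$ in expectation. Treat the couples with $\min(A\triangle B)\in B$ in the same way, and leave each $(A,A)$ alone. There are at most $3^p$ types, so
$$\mathbb E\sum_\gamma s_\gamma^2\le18\cdot3^p .$$

On the other hand, $\mathbb Ec_A^2=2/3$ and $\binom pd^2\ge4^p/(2p+2)$, whence $\mathbb EV^2\ge\frac29\,4^p/(p+1)$. Some choice of coefficients therefore has $V>0$ and
$$\sum_\gamma s_\gamma^2\le81(p+1)(3/4)^pV^2 .$$
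Lemma 3.3 completes the proof. ∎

## 4 Undecidability of the comparison

### 4.1 Matiyasevich's theorem

We start from the negative solution of Hilbert's tenth problem.

**Theorem 4.1** (see [9]). *There is an integer polynomial $P(n,z_1,\dots,z_k)$ such that no algorithm decides membership in*
$$\mathcal K=\{n\ge1:\ P(n,z)=0\text{ for some positive integers }z_1,\dots,z_k\}.$$

### 4.2 Main result

**Theorem 4.2.** *There is an integer $p_0$ such that, for every $p\ge p_0$, some computable sequence of schemes $D_n$ has the following properties.*

1. *If $n\in\mathcal K$, then $\sigma_{D_n}^2<\sigma^2$ for some polynomial model with $S=0$.*
2. *If $n\notin\mathcal K$, then $\sigma_{D_n}^2\ge\sigma^2$ for every model.*

*In these schemes, each pair shares draws with only one other pair. In particular, no algorithm decides whether a given scheme improves on independent pairs for some model.*

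**Corollary 4.3.** *Let $p\ge p_0$.*

1. *Among the schemes that give a gain on some polynomial model, the least degree of such a model is bounded by no computable function of the scheme.*
2. *No sound proof system with mechanically checkable proofs establishes all true statements of the form "$\sigma_D^2\ge\sigma^2$ for every model".*

*Proof.* For polynomials of a given degree, the existence of a gain is a system of polynomial inequalities with rational coefficients, and is decidable [15]. A computable bound on the degree would thus decide $\mathcal K$. A proof system as in part 2 would enumerate the complement of the enumerable set $\mathcal K$, and so would also decide it. ∎

**Remark 4.4.** The theorem concerns the sign of $\sigma_D^2-\sigma^2$, and the gains in its part 1 may be tiny. We do not compute $p_0$. The proof also applies to the first estimator $S_N$ of [4], for which $\psi=YY'-SY^2$.

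### 4.3 Coding the equation by quadratic relations

Write $g_A$ for the Hoeffding components of $g\in L^2([0,1]^{p_1})$. We use two kinds of bilinear maps of $(g,h)$.

- A *product* is $g_A(x_A)h_B(x_B)$, with $A\cap B=\emptyset$. Its shape is $A\cup B$.
- A *contraction* along $J\subset A\cap B$ is
$$g_A\star_Jh_B=\int g_A(x_{A\setminus J},w_J)\,h_B(y_{B\setminus J},w_J)\,dw_J .$$
Its shape is $(A\setminus J,B\setminus J)$, the variables $x$ and $y$ being distinct.

A *relation* is an integer combination of maps of one kind and one shape. We describe relations by their values at $(g,g)$. For instance, every $\|g_A\|^2$ is a contraction of shape $(\emptyset,\emptyset)$.

**Lemma 4.5.** *There is an integer $p_1$ for which one can compute from $n$ finitely many relations $s,r_1,r_2,\dots$ with the following properties.*

1. *If $n\in\mathcal K$, some polynomial $g$ has $s(g,g)\ne0$ and $r_j(g,g)=0$ for all $j$.*
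2. *If $n\notin\mathcal K$, then $\|s(g,g)\|\le\max_j\|r_j(g,g)\|$ for all $g\in L^2$.*

*Proof.* Write $P(n,z)=\sum_\alpha a_\alpha(n)z^\alpha$, and fix $K$ so that its total degree in $z$ is at most $K-3$. Let $\mathcal B=\{0,\dots,K\}^k$ and $\mathbf K=(K,\dots,K)$, and let $\delta_j$ be the unit vectors.

Take one input for each $\alpha\in\mathcal B$ and one more, denoted by $*$. Let $q_\alpha$ and $q_*$ be the squared norms of their first-order components. We set $s=q_{\mathbf K}$, and take three families of relations.

*Linear relations.* These are
$$\sum_{\alpha\in\mathcal B}q_\alpha+q_*-|\mathcal B|q_0,\qquad \sum_\alpha a_\alpha(n)q_{\mathbf K-\alpha}. \tag{2}$$

*Multiplications.* Whenever $\alpha$ and $\alpha+\delta_j$ are in $\mathcal B$, take four new inputs, locally named $1,\dots,4$, and the relations
$$\begin{gathered}g_{12}g_{34}-g_{13}g_{24},\qquad \|g_{12}\|^2-q_\alpha,\qquad\|g_{34}\|^2-q_{\delta_j},\\ \|g_{13}\|^2-q_{\alpha+\delta_j},\qquad\|g_{24}\|^2-q_0 .\end{gathered} \tag{3}$$

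*Integers.* For each $j\le k$, take six new inputs, locally named $1,\dots,6$, and the relations
$$g_{125}g_{34}-g_{1234}g_5,\qquad g_{1234}\star_{23}g_{23}-g_{145}\star_5g_5,\qquad g_{145}g_6-g_{146}g_5, \tag{4}$$
$$\begin{gathered}g_{125}\star_{15}g_{125}-g_{23}\star_3g_{23},\qquad g_{23}\star_2g_{23}-g_{34}\star_4g_{34},\\ g_{34}\star_3g_{34}-g_{145}\star_{15}g_{145}.\end{gathered} \tag{5}$$
Add $\|g_5\|^2-q_{\delta_j}$, and $\|g_A\|^2-q_0$ for $A=125,23,34,145,6$.

**Proof of part 1.** Suppose that $P(n,z)=0$, and put $t_j=1/z_j$. Let $e=\varphi_1,\varphi_2,\dots$ be the nonconstant orthonormal Legendre polynomials. Using multiples of $e$ and of $e\otimes e$, we can arrange that $q_\alpha=t^\alpha$ and that (2) and (3) vanish.

In the $j$-th group of six inputs, put $\Phi=z_j^{-1/2}\sum_{i\le z_j}\varphi_i\otimes\varphi_i$. With subscripts indicating the variables, take
$$\begin{gathered}g_5=t_j^{1/2}e_5,\quad g_6=e_6,\quad g_{125}=\Phi_{12}e_5,\quad g_{23}=\Phi_{23},\quad g_{34}=\Phi_{34},\\ g_{145}=\Phi_{14}e_5,\quad g_{1234}=t_j^{-1/2}\Phi_{12}\Phi_{34},\quad g_{146}=t_j^{-1/2}\Phi_{14}e_6 .\end{gathered}$$
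As an operator, $\Phi$ satisfies $\Phi^3=t_j\Phi$, so all the relations vanish. The sum $g$ of these components has $s(g,g)=t^{\mathbf K}>0$.

**Proof of part 2.** Let $\varepsilon$ be the largest norm of the relations of the three families at $g$, and let $H=1+\sum_\alpha|a_\alpha(n)|$. We show that, for a large integer $L$ depending only on $k$ and $K$,
$$q_{\mathbf K}>LH\varepsilon\quad\Longrightarrow\quad n\in\mathcal K. \tag{6}$$
Multiplying these relations by $LH$ then gives the lemma. The implied constants below depend only on $k$ and $K$.

Assume $q_{\mathbf K}>LH\varepsilon$. By the first relation in (2), $q_0>0$, and we rescale $g$ so that $q_0=1$. The same relation gives $\varepsilon=O(1/L)$ and $q_\alpha=O(1)$.

Put $t_j=q_{\delta_j}$ and $\theta=t_1\cdots t_k$. Taking norms in (3) and arguing by induction gives $q_\alpha=t^\alpha+O(\varepsilon)$. For $L$ large, it follows that $\theta^K>LH\varepsilon/2$. The second relation in (2) then gives
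$$P(n,1/t_1,\dots,1/t_k)=O(H\varepsilon\theta^{-K})=O(1/L). \tag{7}$$

Fix $j$. Regard $g_{125},g_{23},g_{34},g_{145}$ as Hilbert–Schmidt operators $M_1,\dots,M_4$. Their row and column variables are $(15;2)$, $(2;3)$, $(3;4)$ and $(15;4)$ respectively. Let $Q$ be the orthogonal projection onto the span of $g_5$, acting in the variable $5$.

Contract the first relation in (4) with $g_{23}$, and use the second. In Hilbert–Schmidt norm,
$$M_1M_2M_3=t_jQM_4+O(\varepsilon).$$
Applying $I-Q$ to the third relation gives $QM_4=M_4+O(\varepsilon)$. By (5), up to $O(\varepsilon)$,
$$M_1^*M_1=M_2M_2^*,\qquad M_2^*M_2=M_3M_3^*,\qquad M_3^*M_3=M_4^*M_4 .$$

Let $\varrho=M_4^*M_4$, and substitute these three identities in $(M_1M_2M_3)^*(M_1M_2M_3)$. Each error is a product of at least two Hilbert–Schmidt operators, so $\varrho^3-t_j^2\varrho=O(\varepsilon)$ in trace norm. The eigenvalues $\lambda_i$ of $\varrho$ thus satisfy
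$$\sum_i\lambda_i|\lambda_i^2-t_j^2|=O(\varepsilon),\qquad\sum_i\lambda_i=1+O(\varepsilon).$$

Let $z_j$ be the number of eigenvalues above $t_j/2$. Since $\lambda|\lambda^2-t^2|\ge\frac12t^2\min(\lambda,|\lambda-t|)$ for $\lambda,t\ge0$, we get $|1-z_jt_j|=O(\varepsilon/t_j^2)$. Hence
$$|z_j-1/t_j|=O(\varepsilon\theta^{-3})=O\big(\theta^{K-3}/(LH)\big).$$

The numbers $1/t_j$ are bounded away from zero, so $z_j\ge1$ for $L$ large. On the segment from $z$ to $(1/t_j)_j$, the gradient of $P(n,\cdot)$ is $O(H\theta^{3-K})$. With (7), this gives $P(n,z)=O(1/L)$. This integer is zero for $L$ large, which proves (6). ∎

### 4.4 Removing the minus signs

A scheme can add covariances but cannot subtract them. We let the model supply the signs, through the polynomial used in Section 3.2.

Add four *marker* inputs $u_1,\dots,u_4$ to the $p_1$ main inputs. For $G(u,x)\in L^2$, let $G_j(u_j,u_{j+1},x)$ be its Hoeffding component in the markers on $\{j,j+1\}$, with indices modulo $4$. Put $n_j=\|G_j\|$. Omitting the markers from the notation, and integrating over all variables, define
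$$\Lambda=\int G_1(x)G_2(x)G_3(y)G_4(y),\qquad\Lambda'=\int G_1(x)G_2(y)G_3(y)G_4(x),$$
$$W(G)=\sum_{i<j}n_i^2n_j^2+3\Lambda+3\Lambda' .$$

For $g\in L^2$ and unit vectors $e_j=e_j(u_j)$, we call
$$(G_1^\circ,G_2^\circ,G_3^\circ,G_4^\circ)=(e_1e_2g,\ e_2e_3g,\ e_3e_4g,\ -e_4e_1g)$$
a *standard quadruple*. If the $G_j$ form such a quadruple, then $W(G)=0$.

**Lemma 4.6.** *We have $W\ge0$. There is an absolute integer constant $C$ such that, for every $G$, some standard quadruple satisfies*
$$\|\beta(G_i,G_j)-\beta(G_i^\circ,G_j^\circ)\|\le C\sqrt{W(G)}$$
*for all $i\ne j$ and all bilinear maps $\beta$ of norm at most one.*

*Proof.* Let $\nu=n_1n_2n_3n_4$, so that $|\Lambda|,|\Lambda'|\le\nu$. Then $W$ is a sum of five nonnegative terms:
$$W=(n_1n_2-n_3n_4)^2+(n_1n_3-n_2n_4)^2+(n_1n_4-n_2n_3)^2+3(\nu+\Lambda)+3(\nu+\Lambda').$$

Put $\varepsilon=\sqrt W$. If $\max_{i<j}n_in_j$ is at most a large constant times $\varepsilon$, take $g=0$. Otherwise, rescale $G$ so that this maximum is $1$, which makes $\varepsilon$ small. The two smallest $n_j$ have product at least $1-\varepsilon$, so all the $n_j$ are $1+O(\varepsilon)$. We may therefore normalize the $G_j$, and then $\Lambda,\Lambda'\le-1+O(\varepsilon^2)$.

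The number $\Lambda$ is the trace of a product of four operators of Hilbert–Schmidt norm one, along the cycle
$$u_1\to(u_2,x)\to u_3\to(u_4,y)\to u_1 .$$
Each has operator norm at least $|\Lambda|$, and so is within $O(\varepsilon)$ of rank one. Thus each $G_j$ moves by $O(\varepsilon)$ under some rank-one projection in its odd marker. By $\Lambda'$, the same holds for its even marker. Applying both projections, $G_j$ is within $O(\varepsilon)$ of a product of three unit vectors.

We also have
$$\|G_1(x)G_3(y)+G_2(x)G_4(y)\|^2=2+2\Lambda=O(\varepsilon^2),$$
and similarly with $x,y$ exchanged in the second product. Two unit pure tensors at distance $O(\varepsilon)$ have factors that agree up to sign within $O(\varepsilon)$, because their inner product is the product of those of the factors.

Hence $G_j=\pm e_je_{j+1}g+O(\varepsilon)$ for common unit vectors $e_1,\dots,e_4,g$. The product of the four signs is negative, since $\Lambda<0$. Changing signs among the $e_j$ gives a standard quadruple, and bilinearity finishes the proof. ∎

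Each component $g_A$ is a signed sum of conditional expectations of $g$. So any relation can be written $r=r^+-r^-$, where $r^\pm$ are sums of *elementary* maps. These are products or contractions in which conditional expectations replace the components. They have norm at most one. Letting them act on the main variables, define
$$\tilde r(G)=\begin{cases}r^+(G_1,G_3)+r^-(G_2,G_4)&\text{for products},\\[2pt] \displaystyle\int r^+(G_1,G_2)\,du_2+\int r^-(G_4,G_3)\,du_4&\text{for contractions.}\end{cases}$$
On a standard quadruple, this equals $r(g,g)$ times $e_1e_2e_3e_4$ or $e_1e_3$, respectively.

Take the relations of Lemma 4.5, and let $R$ be their total number of elementary maps. Let $s'=s^--s^+$ be the opposite of $s$, and put
$$F_0(G)=\langle\tilde s(G),\tilde s'(G)\rangle+2\sum_j\|\tilde r_j(G)\|^2+8C^2R^2W(G).$$

**Lemma 4.7.** *If $n\notin\mathcal K$, then $F_0\ge0$ on $L^2$. If $n\in\mathcal K$, then $F_0(G)<0$ for some polynomial $G$ with $G=G_1+\dots+G_4$.*

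*Proof.* Let $n\notin\mathcal K$. Take $g$ from Lemma 4.6 and put $\delta=CR\sqrt{W(G)}$. By Lemma 4.5, both $\|\tilde s(G)\|$ and $\|\tilde s'(G)\|$ are at most
$$\|s(g,g)\|+\delta\le\max_j\|\tilde r_j(G)\|+2\delta .$$
Their product is at most $2\sum_j\|\tilde r_j(G)\|^2+8\delta^2$, so $F_0(G)\ge0$.

Let $n\in\mathcal K$. Take $g$ from Lemma 4.5, centered unit polynomials $e_j$, and
$$G=g\,(e_1e_2+e_2e_3+e_3e_4-e_4e_1).$$
Then $F_0(G)=-s(g,g)^2<0$. ∎

### 4.5 Proof of Theorem 4.2

We first work with the $p_1+4$ main and marker inputs. A *link* $\pi$ is a partial matching between the slots of two pairs, which only matches slots of the same input. Write $\langle\phi,\phi'\rangle_\pi=\mathbb E\phi(\omega)\phi'(\tilde\omega)$, where matched slots of $\omega$ and $\tilde\omega$ hold the same draw and all other draws are independent.

Call $\pi$ *regular* if each of the four runs has exactly two matched marker slots. For such a link, let $[G]_\pi$ be the expected product over the four runs of the marker components of $G$ indexed by their matched markers.

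**Step 1: $F_0$ is a sum over regular links.** We claim that
$$F_0(G)=\sum_{\pi\text{ regular}}c_\pi[G]_\pi, \tag{8}$$
with computable integers $c_\pi\ge0$.

Expanding $F_0$ gives integrals of four factors, with nonnegative integer coefficients. A variable integrated out by a conditional expectation is an unmatched slot. Every variable occurs in at most two factors, and every marker variable in exactly two. It remains to split the factors into two pairs, with no variable shared inside a pair.

- For $n_i^2n_j^2$, use $(G_i,G_j)$ twice.
- For $\Lambda$ and $\Lambda'$, use $(G_1,G_3)$ and $(G_2,G_4)$.
- For the inner product of two products, each product is a pair.
- The inner product of two contractions has the form $\int a(x,w)b(y,w)a'(x,w')b'(y,w')$. Here $u_1$ is counted in $x$, $u_3$ in $y$, and the even markers in $w,w'$. Use $(a,b')$ and $(a',b)$.

This proves (8).

**Step 2: from components to covariances.** Let
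$$\phi=G\otimes G+k\otimes1+1\otimes k',\qquad G,k,k'\in L^2. \tag{9}$$
Let $\phi=\sum_\Sigma\phi_\Sigma$ be its Hoeffding decomposition in the eight marker slots, and put $\ell(\phi)=\sum_{|\Sigma|\le3}\|\phi_\Sigma\|^2$.

For a regular link, $\langle\phi,\phi\rangle_\pi$ is the sum of $\langle\phi_\Sigma,\phi_{\pi(\Sigma)}\rangle_\pi$ over the subsets $\Sigma$ of the four matched marker slots of the first pair. The full subset meets both runs, so it does not involve $k$ or $k'$, and it contributes $[G]_\pi$. By the Cauchy–Schwarz inequality,
$$\big|\langle\phi,\phi\rangle_\pi-[G]_\pi\big|\le\ell(\phi).$$

For $|\Sigma|=3$, let $\iota_\Sigma$ be the link that matches each main slot, and each slot of $\Sigma$, with the same slot of the other pair. Then $\langle\phi,\phi\rangle_{\iota_\Sigma}=\sum_{\Sigma'\subset\Sigma}\|\phi_{\Sigma'}\|^2$. Define
$$F(\phi)=\sum_\pi c_\pi\Big(\langle\phi,\phi\rangle_\pi+\sum_{|\Sigma|=3}\langle\phi,\phi\rangle_{\iota_\Sigma}\Big).$$
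It follows that
$$F(\phi)\ge F_0(G),\quad\text{with equality if }\ell(\phi)=0. \tag{10}$$

**Step 3: the scheme.** Let $p\ge p_0=p_1+5$. For each link in $F$, counted with multiplicity, put into $D_n$ two pairs joined by this link and sharing their draw of $X_0$. Nothing else is shared. At least one picked input is neither a main input nor a marker. Its draws are never reused, so all the runs are distinct.

For a model $f$, let $\phi_{x_0}$ be the average of $\psi$ over the slots of these remaining inputs, at fixed $x_0$. It has the form (9) for almost every $x_0$. By Lemma 2.1,
$$\sigma_{D_n}^2=\sigma^2+\frac2m\,\mathbb E\,F(\phi_{X_0}).$$

If $n\notin\mathcal K$, the last term is nonnegative, by (10) and Lemma 4.7.

If $n\in\mathcal K$, take $f=G/\|G\|$, with $G$ from Lemma 4.7. This polynomial is centered and does not depend on $x_0$, so $S=0$ and $\phi_{x_0}=f\otimes f$. Every marker component of $f\otimes f$ involves four slots, so $\ell(f\otimes f)=0$. By (10),
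$$\sigma_{D_n}^2-\sigma^2=\frac{2F_0(G)}{m\|G\|^4}<0. \qquad∎$$
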